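\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{researchproblem}{Research Problem}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\newcommand{\C}{\mathds{C}}
\newcommand{\R}{\mathds{R}}
\newcommand{\Z}{\mathds{Z}}
\newcommand{\Ex}{\mathds{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\me}[3]{\langle #1|#2|#3\rangle}

\title{Highly Entangled Subspaces in Every Dimension\\ and Quantum Codes for Arbitrary Noise}
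\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a quantum Gilbert--Varshamov bound that does not rely on finite fields. There is an absolute constant $C$ such that, for every local dimension $D\ge2$, a system of $n$ qudits has an exactly $r$-uniform subspace of dimension $K$ whenever $D^n\ge CV(K+\log^3 2V)$. Here $V$ is the number of basis errors of weight at most $r$. For $D\equiv2\pmod 4$, $D\ge10$, and large $n$, this gives $\lfloor0.35n\rfloor$-uniform subspaces of exponential dimension, although no stabilizer state is that uniform. If purity is not required, the result extends to arbitrary noise: every $m$-dimensional space of Hermitian operators on $\C^N$ that contains the identity admits an exact code of dimension $K$ once $N\ge Cm(K+\log^3 2m)$. The general bound of Knill, Laflamme, and Viola requires $N$ of order $m^2K$. For $K\ge\log^3 2m$, our condition is optimal for worst-case noise up to the constant. It follows that a channel with input dimension $N$ and an error space of dimension $m$ has zero-error quantum capacity at least $\log(N/m)$.
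\end{abstract}

\section{Introduction}

A quantum code protects information by storing it in a subspace whose vectors look alike to the environment. How large such a subspace can be is a basic question of the theory~\cite{KL97}. Many upper bounds, such as the quantum Singleton bound~\cite{Rains99}, use only linear algebra and hold in every local dimension. The good existence results have a narrower scope, as they draw on classical codes over finite fields.

The benchmark among them is the \emph{quantum Gilbert--Varshamov bound}. For $n$ systems of local dimension $D$, denote by
\begin{equation}\label{eq:V}
 V=\sum_{j=0}^{r}\binom nj (D^2-1)^j
\end{equation}
the number of basis errors acting on at most $r$ of them. If $D$ is a prime power, there are stabilizer codes of distance $r+1$ whose dimension is roughly $D^n/V$~\cite{CRSS97,AK01,FM04}.

Pure codes of distance $r+1$ are the same objects as \emph{$r$-uniform subspaces}, in which all $r$-body marginals of all unit vectors are maximally mixed~\cite{GW07,HG20}. Huber and Grassl~\cite{HG20} asked for the largest dimension of such a subspace. They studied the extremal case of quantum maximum distance separable (QMDS) codes, and noted that all constructions then known came from classical codes. This dependence is costly when $D$ is not a prime power. A stabilizer state then factorizes over the primes dividing $D$, and a single qubit factor limits its uniformity to about $n/3$, however large $D$ may be. Ways around this obstacle include orthogonal arrays~\cite{GZ14}, which are available for fixed $n$ and very large $D$~\cite{Keevash}, and special constructions of absolutely maximally entangled states~\cite{Rather22,Pandya1,Pandya2}. To our knowledge, they do not give the Gilbert--Varshamov rate for every fixed $D$ and growing $n$; see also Ref.~\cite{FJXY17}.

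There is one standard existence theorem that needs no algebraic structure. Knill, Laflamme, and Viola~\cite{KLV00} showed that any $m$-dimensional space of errors on $\C^N$ admits a code of dimension about $N/m^2$. One factor of $m$ comes from a greedy selection of vectors, as in the classical Gilbert bound. The other is spent on making their expectation values agree. Whether this second factor is necessary is the question left open by the work of Li and Poon on joint higher-rank numerical ranges~\cite{LP11}, and by Weaver's work on the quantum Tur\'an problem~\cite{Weaver19}.

In this article we prove two existence bounds, both with the same absolute constant $C$. First, for \emph{every} local dimension $D$ there is an $r$-uniform subspace of dimension $K$ as soon as
\begin{equation}\label{eq:intro1}
 D^n\ge C\,V\,(K+\log^3 2V)\,.
\end{equation}
Second, \emph{every} $m$-dimensional error space on $\C^N$ that contains the identity admits an exact, possibly impure, code of dimension $K$ as soon as
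\begin{equation}\label{eq:intro2}
 N\ge C\,m\,(K+\log^3 2m)\,.
\end{equation}
Some error spaces require $N>m(K-1)$. Thus Eq.~\eqref{eq:intro2} settles the worst case up to a constant factor for $K\ge\log^32m$, and up to a factor of order $\log^32m$ for all $K\ge2$. The constant is large and the codes are not explicit. For prime powers, Eq.~\eqref{eq:intro1} gives the same rate as stabilizer codes do, and it never reaches the parameters of nontrivial QMDS codes.

Our starting point is that random vectors are approximately uniform~\cite{HLW06}. We remove the remaining error exactly, by adding a geometric series of further random vectors with suitably chosen covariances. The use of orthogonality to suppress cross terms is taken from Ref.~\cite{KLV00}, and the repeated use of fresh randomness resembles Gross's golfing scheme~\cite{Gross11}. The main point is to show that the orthogonality constraints use up the Hilbert space evenly. For this we need a noncommutative version of an entropy estimate of Bourgain, Lindenstrauss, and Milman~\cite{BLM89}. Arbitrary noise is then reduced to a balanced case by a minimization in the style of Kempf and Ness~\cite{KN79}, familiar from operator scaling~\cite{Gurvits04}.

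Sections~\ref{sec:codes} and~\ref{sec:uniform} fix the notation for codes and uniform subspaces. Sections~\ref{sec:sampling} and~\ref{sec:new} contain the two tools: a sampling lemma, and a rule for adding one codeword to a code. Equation~\eqref{eq:intro1} is proven in Section~\ref{sec:dimension} and compared with stabilizer constructions in Section~\ref{sec:stab}. Section~\ref{sec:noise} treats arbitrary noise, and Section~\ref{sec:concl} concludes. A covering estimate is deferred to the appendix.

\section{Quantum error correcting codes}\label{sec:codes}

An \emph{error space} is a real vector space $\cE$ of Hermitian $N\times N$ matrices, of dimension $m\ge1$. Its complex span is denoted by $\cE_\C$. Suppose that $\one\in\cE$. A \emph{code} for $\cE$ is a subspace of $\C^N$ with an orthonormal basis $\psi_1,\dots,\psi_K$ such that
\begin{equation}\label{eq:KL}
 \me{\psi_i}{h}{\psi_j}=c(h)\,\delta_{ij}\qquad\text{for all }h\in\cE\,,
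\end{equation}
where $c(h)$ does not depend on $i$ and $j$. The error space of a channel with Kraus operators $L_1,\dots,L_\kappa$ consists of the Hermitian elements in the span of the $L_i^\dag L_j$. It contains the identity, has dimension $m\le\kappa^2$, and its codes are the subspaces on which the channel can be reversed exactly~\cite{KL97}.

The following simple example (cf.~Ref.~\cite{Weaver19}) limits what a general existence theorem can achieve.

\begin{observation}\label{obs:blocks}
Let $\cE$ be spanned by $m$ mutually orthogonal projectors of rank $N/m$. Then every code for $\cE$ has dimension at most $N/m$.
\end{observation}

Indeed, the projectors sum to the identity, so one of them has $c(h)>0$. By Eq.~\eqref{eq:KL}, its rank is at least $K$.

Throughout, $\log$ is the binary logarithm and $\tau=\tr/N$ is the normalized trace. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix. The normalized Schatten norms are
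\begin{equation}
 \|X\|_1=\tau(|X|)\,,\qquad \|X\|_2=\tau(X^\dag X)^{1/2}\,.
\end{equation}
They satisfy $|\tau(XY)|\le\|X\|_1\|Y\|$ and $\|XY\|_1\le\|X\|_2\|Y\|_2$.

\section{Highly entangled subspaces}\label{sec:uniform}

Let $N=D^n$, and let $\cE_r$ be the real span of the Hermitian operators on $(\C^D)^{\ot n}$ that act on at most $r$ parties. Its dimension is the number $V$ of Eq.~\eqref{eq:V}. If Eq.~\eqref{eq:KL} holds for $\cE_r$ with $c(h)=\tau(h)$, then every unit vector in the code has maximally mixed $r$-body marginals. The code is then an $r$-uniform subspace, that is, a pure $(\!(n,K,r+1)\!)_D$ code.

Only one property of $\cE_r$ will matter. Given an error space $\cE$, choose a basis $E_1,\dots,E_m$ with $\tau(E_aE_b)=\delta_{ab}$. The sum $\sum_aE_a^2$ does not depend on this choice. We call $\cE$ \emph{balanced} if
\begin{equation}\label{eq:balanced}
 \sum_{a=1}^mE_a^2=m\one\,.
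\end{equation}
A balanced space need not contain the identity.

\begin{observation}\label{obs:balanced}
The space $\cE_r$ is balanced for all $n$, $r$, and $D$.
\end{observation}

To see this, note that conjugation by $U_1\ot\dots\ot U_n$ maps one orthonormal basis of $\cE_r$ to another. Hence $\sum_aE_a^2$ commutes with all local unitaries and is a scalar, whose value is found by taking the trace.

In a balanced space, $\sum_a\|E_aw\|^2=m\|w\|^2$ for every vector $w$. The Cauchy--Schwarz inequality then gives the first of the two bounds
\begin{equation}\label{eq:norms}
 \|b\|\le\sqrt m\,\|b\|_2\quad(b\in\cE_\C)\,,\qquad \|h\|\le m\|h\|_1\quad(h\in\cE)\,.
\end{equation}
The second follows from the first and from $\|h\|_2^2\le\|h\|\|h\|_1$.

\section{Gaussian sampling}\label{sec:sampling}

In this section and the next, $\cE$ is a balanced error space with orthonormal basis $E_1,\dots,E_m$, and we fix
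\begin{equation}
 \eps=\tfrac1{2400}\,.
\end{equation}
We show that a single vector can imitate a positive operator on all of $\cE$ at once. Write $h_+$ for the positive part of a Hermitian matrix, so that $h=h_+-(-h)_+$. Define the set of \emph{test operators}
\begin{equation}\label{eq:F}
 \cF=\{\one\}\ \cup\ \{b\in\cE_\C:\|b\|_2\le1\}\ \cup\ \{h_+^{1/2}:h\in\cE,\ \|h\|_1\le1\}\,.
\end{equation}
Every $F\in\cF$ satisfies $\|F\|_2\le1$ and, by Eq.~\eqref{eq:norms}, $\|F\|\le\sqrt m$.

For a bounded set $\cA$ of matrices, let $\cN(\cA,u)$ be the least number of sets of operator-norm diameter at most $u$ needed to cover it. Put
\begin{equation}
 \gamma(\cA)=\int_0^\infty\sqrt{\log\cN(\cA,u)}\,du\,.
\end{equation}
The letters $c_1,c_2,\dots$ denote absolute constants.

\begin{lemma}\label{lem:cover}
The test operators of a balanced error space satisfy $\gamma(\cF)^2\le c_1\,m\log^2(2m)\log(2N)$.
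\end{lemma}

The proof is given in Appendix~\ref{app:cover}. We combine it with the following bound on suprema of quadratic forms.

\begin{theorem}[Krahmer, Mendelson, and Rauhut~\cite{KMR14}]\label{thm:KMR}
Let $\cA$ be a bounded set of complex $M\times N$ matrices with $0\in\cA$, and suppose that $\tr(A^\dag A)\le\Delta^2$ for all $A\in\cA$. If $g$ is a standard complex Gaussian vector in $\C^N$, then
\begin{equation}
 \Ex\sup_{A\in\cA}\bigl|\,\|Ag\|^2-\tr(A^\dag A)\bigr|\le c_2\,\gamma(\cA)\bigl(\gamma(\cA)+\Delta\bigr)\,.
\end{equation}
\end{theorem}

This is the tail bound of Theorem~3.1 in Ref.~\cite{KMR14} in integrated form, with the $\gamma_2$ functional bounded by Dudley's integral. The operator-norm radius appearing there is at most $\gamma(\cA)$, because $0\in\cA$. The complex case follows from the real one by identifying $\C^N$ with $\R^{2N}$.

\begin{lemma}[Sampling]\label{lem:sample}
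There is an absolute constant $C_0$ with the following property. Let $\cE$ be balanced and $N\ge C_0m\log^32m$. For every projector $Q$ and every $0\le S\le\one$, there is a vector $v\in\ran S$ such that all $F\in\cF$ satisfy
\begin{align}
 \bigl|\,\|Fv\|^2-\tau(FSF^\dag)\bigr|&\le\eps\,,\label{eq:s1}\\
 \bigl|\,\|QFv\|^2-\tau(QFSF^\dag Q)\bigr|&\le\eps\,,\label{eq:s2}\\
 \frac1m\sum_a\|FQE_av\|^2&\le1+\eps\,.\label{eq:s3}
\end{align}
In particular,
\begin{equation}\label{eq:s4}
 \bigl|\me vhv-\tau(hS)\bigr|\le2\eps\|h\|_1\qquad\text{for all }h\in\cE\,.
\end{equation}
\end{lemma}

\begin{proof}
Consider the three linear maps that send $F$ to
\begin{equation}
 FS^{1/2}\,,\qquad QFS^{1/2}\,,\qquad m^{-1/2}\bigl(FQE_aS^{1/2}\bigr)_{a=1}^m\,,
\end{equation}
where the blocks of the last one are stacked into an $mN\times N$ matrix. None of them increases the operator norm or the Hilbert--Schmidt norm. For the third map this follows from Eq.~\eqref{eq:balanced}, since
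\begin{equation}\label{eq:stack}
 \frac1m\sum_a\|FQE_aw\|^2\le\|F\|^2\|w\|^2\,,\qquad
 \frac1m\sum_a\tr(FQE_aSE_aQF^\dag)\le\tr(FF^\dag)\,.
\end{equation}
Thus Theorem~\ref{thm:KMR} applies to each of the three images of $\cF$, with $\Delta=\sqrt N$ and with an entropy integral of at most $\gamma=\gamma(\cF)$. The three suprema, divided by $N$, have a sum whose expectation is at most $3c_2(\gamma^2/N+\gamma/\sqrt N)$.

Put $\lambda=\log2m\ge1$ and write $N=xm\lambda^3$ with $x\ge C_0\ge1$. Then $\log2N\le\log x+4\lambda$, and Lemma~\ref{lem:cover} gives $\gamma^2/N\le c_1(4+\log x)/x$. For large enough $C_0$, the expectation above is therefore at most $\eps$. Fix a value of $g$ for which the sum is at most $\eps$, and set $v=S^{1/2}g/\sqrt N$. This gives Eqs.~\eqref{eq:s1} and~\eqref{eq:s2}, and with Eq.~\eqref{eq:stack} also Eq.~\eqref{eq:s3}. Finally, for $\|h\|_1=1$, apply Eq.~\eqref{eq:s1} to $h_+^{1/2}$ and to $(-h)_+^{1/2}$ and subtract. This gives Eq.~\eqref{eq:s4}.
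\end{proof}

The trace norm in Eq.~\eqref{eq:s4} is essential. By duality, it says that the sampling error can be represented by a matrix of small \emph{operator} norm. Such an error can be absorbed into the covariance of the next sample.

\section{New codewords from old}\label{sec:new}

A new codeword has to be orthogonal to all errors applied to the old ones. Let $P$ be the projector onto such a forbidden subspace. Its rank alone is not informative enough: in the example of Observation~\ref{obs:blocks}, a subspace of dimension $N/m$ can swallow a whole block. We instead measure $P$ by its \emph{load},
\begin{equation}
 \beta(P)=\sup_{F\in\cF}\|FP\|_2^2=\sup_{F\in\cF}\tau(FPF^\dag)\,.
\end{equation}
Removing a subspace of small load changes the error space only slightly.

\begin{lemma}\label{lem:load}
Let $P$ be a projector with $\beta(P)\le\eps^2$, and let $Q=\one-P$. For all $b\in\cE_\C$, $h\in\cE$, and $0\le S\le\one$,
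\begin{align}
 \|QbQ\|_2&\ge(1-2\eps)\|b\|_2\,,\label{eq:l1}\\
 \bigl|\tau(hS)-\tau(hQSQ)\bigr|&\le4\eps\|h\|_1\,.\label{eq:l2}
\end{align}
\end{lemma}

\begin{proof}
We use the identity $X-QXQ=PX+QXP$. As $\cE_\C$ is closed under adjoints, both $\|bP\|_2$ and $\|Pb\|_2$ are at most $\eps\|b\|_2$. This gives Eq.~\eqref{eq:l1}.

For $\|h\|_1=1$ one has $\|h_+P\|_1\le\|h_+^{1/2}\|_2\|h_+^{1/2}P\|_2\le\eps$, and likewise for $-h$. Hence $\|Ph\|_1=\|hP\|_1\le2\eps$. The left side of Eq.~\eqref{eq:l2} is at most $|\tau(hPS)|+|\tau(PhQS)|\le4\eps$.
\end{proof}

For a vector $\psi$, let $P_\psi$ be the projector onto $\ran P+\cE_\C\psi$. With $Q=\one-P$, we say that $\psi$ is \emph{spread} relative to $P$ if
\begin{align}
 \|Qb\psi\|&\ge\tfrac12\|b\|_2&&\text{for all }b\in\cE_\C\,,\label{eq:g1}\\
 \Bigl(\frac1m\sum_a\|FQE_a\psi\|^2\Bigr)^{1/2}&\le2&&\text{for all }F\in\cF\,.\label{eq:g2}
\end{align}

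\begin{lemma}\label{lem:growth}
If $\psi$ is spread relative to $P$, then $\beta(P_\psi)\le\beta(P)+16m/N$.
\end{lemma}

\begin{proof}
Let $A$ be the $N\times m$ matrix with columns $QE_a\psi$. Then $P_\psi=P+R$, where $R$ projects onto $\ran A$. By Eq.~\eqref{eq:g1}, all $m$ singular values of $A$ are at least $1/2$, so $R\le4AA^\dag$. For $F\in\cF$, Eq.~\eqref{eq:g2} now gives
\[
 \tau(FRF^\dag)\le\frac4N\sum_a\|FQE_a\psi\|^2\le\frac{16m}N\,.\qedhere
\]
\end{proof}

We come to the central step. It produces a spread vector outside the forbidden subspace whose expectation values are exactly the prescribed ones.

\begin{proposition}\label{prop:step}
Let $\cE$ be balanced and $N\ge C_0m\log^32m$. Let $W$ be Hermitian with $\|W-\one\|\le1/2$, and let $P$ be a projector with $\beta(P)+16m/N\le\eps^2$. Then there is a vector $\psi\in\ker P$, spread relative to $P$, such that
\begin{equation}
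 \me\psi h\psi=\tau(hW)\qquad\text{for all }h\in\cE\,.
\end{equation}
\end{proposition}

\begin{proof}
Put $Q=\one-P$ and $\theta=1/100$. We construct vectors $v_0,v_1,\dots$ in $\ker P$, with partial sums
\begin{equation}
 \phi_t=\sum_{s<t}\sqrt{2\theta^s}\,v_s\,,
\end{equation}
and Hermitian matrices $W_t$ with $\|W_t-\one\|\le1/2$. They will satisfy
\begin{equation}\label{eq:residual}
 \tau(hW)-\me{\phi_t}h{\phi_t}=\theta^t\,\tau(hW_t)\qquad\text{for all }h\in\cE\,,
\end{equation}
and $\phi_t$ will be spread relative to $P$ for all $t\ge1$. We start with $\phi_0=0$ and $W_0=W$.

\emph{Choice of $v_t$.} Let $Q_t=\one-P_{\phi_t}$. We have $\beta(P_{\phi_t})\le\eps^2$: for $t=0$ because $P_{\phi_0}=P$, and for $t\ge1$ by Lemma~\ref{lem:growth}. The matrix
\begin{equation}
 S_t=\tfrac12(W_t-\theta\one)
\end{equation}
satisfies $0.245\,\one\le S_t\le\one$. Let $v_t$ be the vector given by Lemma~\ref{lem:sample} for the projector $Q$ and the operator $Q_tS_tQ_t$. It lies in $\ran Q_t$. Therefore $Pv_t=0$, and $\me{v_t}h{\phi_t}=0$ for all $h\in\cE$.

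\emph{The new residual.} Since the cross terms vanish, Eq.~\eqref{eq:residual} gives
\begin{align}
 \tau(hW)-\me{\phi_{t+1}}h{\phi_{t+1}}
 &=\theta^t\tau(hW_t)-2\theta^t\me{v_t}h{v_t}\nonumber\\
 &=\theta^{t+1}\bigl(\tau(h)+y(h)\bigr)\,,
\end{align}
where $y(h)=(2/\theta)\bigl(\tau(hS_t)-\me{v_t}h{v_t}\bigr)$. By Eq.~\eqref{eq:l2} for the projector $P_{\phi_t}$ and by Eq.~\eqref{eq:s4},
\begin{equation}
 |y(h)|\le\frac2\theta(4\eps+2\eps)\|h\|_1=\tfrac12\|h\|_1\,.
\end{equation}
The Hahn--Banach theorem extends the real linear functional $y$ to all Hermitian matrices, with the same bound. The dual of the trace norm is the operator norm, so $y(h)=\tau(hY)$ for some Hermitian $Y$ with $\|Y\|\le1/2$. With $W_{t+1}=\one+Y$, Eq.~\eqref{eq:residual} holds for $t+1$.

\emph{The vector $\phi_{t+1}$ is spread.} Let $b\in\cE_\C$ with $\|b\|_2=1$. As $Q_0=Q$, Eqs.~\eqref{eq:s2} and~\eqref{eq:l1} give
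\begin{equation}
 2\|Qbv_0\|^2\ge0.49\,\|QbQ\|_2^2-2\eps\ge0.49(1-2\eps)^2-2\eps>0.69^2\,.
\end{equation}
For all $s$, Eq.~\eqref{eq:s1} gives $\sqrt2\,\|Qbv_s\|\le\sqrt{2(1+\eps)}<1.42$. Hence
\begin{equation}
 \|Qb\phi_{t+1}\|\ge0.69-1.42\sum_{s\ge1}10^{-s}>\tfrac12\,,
\end{equation}
which is Eq.~\eqref{eq:g1}. The left side of Eq.~\eqref{eq:g2} is a seminorm in $\psi$. By Eq.~\eqref{eq:s3}, its value at $\phi_{t+1}$ is at most $1.42\sum_{s\ge0}10^{-s}<2$. This completes the induction.

\emph{The limit.} Taking $F=\one$ in Eq.~\eqref{eq:s1} shows that $\|v_s\|^2\le1+\eps$. So $\phi_t$ converges to a vector $\psi\in\ker P$. The conditions~\eqref{eq:g1} and~\eqref{eq:g2} pass to the limit, and the right side of Eq.~\eqref{eq:residual} tends to zero.
\end{proof}

\section{The dimension of uniform subspaces}\label{sec:dimension}

From now on, $C=\max\{C_0,16/\eps^2\}$. Each codeword adds a load of at most $16m/N$, so Proposition~\ref{prop:step} can be applied a number of times proportional to $N/m$.

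\begin{theorem}[Balanced error spaces]\label{thm:balanced}
Let $\cE$ be a balanced error space of dimension $m$ on $\C^N$, and let $W$ be Hermitian with $\|W-\one\|\le1/2$. If $N\ge Cm(K+\log^32m)$, then there are vectors $\psi_1,\dots,\psi_K$ with
\begin{equation}\label{eq:exact}
 \me{\psi_i}h{\psi_j}=\tau(hW)\,\delta_{ij}\qquad\text{for all }h\in\cE\,.
\end{equation}
They can be chosen such that the $mK$ vectors $E_a\psi_i$ are linearly independent.
\end{theorem}

\begin{proof}
Let $P_k$ be the projector onto $\cE_\C\psi_1+\dots+\cE_\C\psi_k$, with $P_0=0$. Suppose that $k<K$ vectors have been found and that $\beta(P_k)\le16km/N$. Then
\[
 \beta(P_k)+16m/N\le16Km/N\le\eps^2\,.
\]
Proposition~\ref{prop:step} provides a vector $\psi_{k+1}$ with the correct expectation values. It lies in $\ker P_k$, so $\me{\psi_{k+1}}h{\psi_j}=0$ for $j\le k$. It is spread relative to $P_k$, so Lemma~\ref{lem:growth} gives $\beta(P_{k+1})\le16(k+1)m/N$. By Eq.~\eqref{eq:g1}, the vectors $E_a\psi_{k+1}$ are linearly independent modulo $\ran P_k$. Both claims follow by induction.
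\end{proof}

Taking $\cE=\cE_r$ and $W=\one$ yields the first main result. Orthonormality of the vectors is the case $h=\one$ of Eq.~\eqref{eq:exact}.

\begin{theorem}[Uniform subspaces in every dimension]\label{thm:uniform}
Let $D\ge2$ be any integer, let $1\le r\le n$, and let $V$ be as in Eq.~\eqref{eq:V}. If
\begin{equation}
 D^n\ge C\,V\,(K+\log^32V)\,,
\end{equation}
then $(\C^D)^{\ot n}$ contains an $r$-uniform subspace of dimension $K$.
\end{theorem}

Let $H_q(\delta)=\delta\log_q(q-1)-\delta\log_q\delta-(1-\delta)\log_q(1-\delta)$. For $r\le\delta n\le n/2$, the usual estimate for Hamming balls reads $V\le D^{2nH_{D^2}(\delta)}$. Since $\log^32V$ grows only polynomially in $n$, we obtain the Gilbert--Varshamov rate.

\begin{corollary}\label{cor:rate}
Fix $D\ge2$ and $0<\delta<1/2$ such that $R=1-2H_{D^2}(\delta)$ is positive. For all sufficiently large $n$ there is a $\lfloor\delta n\rfloor$-uniform subspace of $(\C^D)^{\ot n}$ of dimension $\lfloor D^{Rn}/(2C)\rfloor$.
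\end{corollary}

One can also compare with the Singleton bound, using $V\le\binom nrD^{2r}$. Whenever $D^n\ge2CV\log^32V$, the largest dimension $K_{\max}$ of an $r$-uniform subspace satisfies
\begin{equation}
 \left\lfloor\frac{D^{n-2r}}{2C\binom nr}\right\rfloor\le K_{\max}\le D^{n-2r}\,.
\end{equation}
The two sides differ by at most $n+O(1)$ qubits, independently of $D$.

\begin{remark}
Observation~\ref{obs:balanced} and its proof remain valid for unequal local dimensions and for any family of allowed supports. Other marginals can be prescribed as well. If all eigenvalues of a state $\varrho$ lie between $1/(2D^n)$ and $3/(2D^n)$, take $W=D^n\varrho$. Under the hypothesis of Theorem~\ref{thm:uniform}, this gives a $K$-dimensional subspace whose unit vectors all have the same $r$-body marginals as $\varrho$.
\end{remark}

\section{Beyond stabilizer codes}\label{sec:stab}

Here a stabilizer state is understood with respect to the shift and phase operators of an Abelian group of order $D$. Stabilizer codes, union stabilizer codes, and codeword stabilized codes are all spanned by such states. Theorem~\ref{thm:uniform} reaches degrees of uniformity that none of them can have.

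\begin{corollary}\label{cor:stab}
Let $D\ge10$ with $D\equiv2\pmod4$. For all sufficiently large $n$, the space $(\C^D)^{\ot n}$ contains a $\lfloor0.35n\rfloor$-uniform subspace of dimension at least $D^{0.01n}$. On the other hand, every $r$-uniform stabilizer state in this space has $r\le n/3+2$.
\end{corollary}

\begin{proof}
For $D\ge10$ one has $2H_{D^2}(0.35)\le0.7+0.648/\ln D<0.985$. The first claim follows from Corollary~\ref{cor:rate}.

The second claim is a standard consequence of the Chinese remainder theorem. An Abelian group of order $D$ has the form $\Z_2\times G$ with $|G|$ odd. Modulo phases, every group of shift and phase operators is the product of its $2$-part and its odd part. Hence a stabilizer state is the tensor product of a pure $n$-qubit state and a pure state of local dimension $D/2$. If the product is $r$-uniform, so is the qubit factor. Rains' shadow bound~\cite{RainsShadow} for pure $(\!(n,1,r+1)\!)_2$ codes then gives $r+1\le2\lfloor n/6\rfloor+3$.
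\end{proof}

This comparison concerns uniform subspaces, and says nothing about impure stabilizer codes. In every local dimension, including prime ones, the subspaces also come in large continuous families.

\begin{proposition}\label{prop:family}
Under the hypothesis of Theorem~\ref{thm:uniform}, the set of $K$-dimensional $r$-uniform subspaces contains a smooth manifold of real dimension $2KD^n-K^2(V+1)$. Only a set of measure zero in this manifold is locally unitarily equivalent to subspaces spanned by stabilizer states.
\end{proposition}

\begin{proof}
Consider the map that sends a $D^n\times K$ matrix $X$, with columns $\psi_i$, to the $V$ Hermitian matrices $X^\dag E_aX$. If its derivative at $X$ is not onto, there are Hermitian $K\times K$ matrices $T_a$, not all zero, with $\sum_aE_aXT_a=0$. This is impossible when the vectors $E_a\psi_i$ are linearly independent. By Theorem~\ref{thm:balanced}, the solutions of $X^\dag E_aX=\tau(E_a)\one$ with this independence property thus form a nonempty manifold of dimension $2KD^n-K^2V$. Dividing by the free action of $U(K)$ gives the first claim.

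As $K(V+1)\le D^n$, the resulting dimension is at least $KD^n$. There are finitely many subspaces spanned by stabilizer states, and the local unitary orbit of each has dimension at most $n(D^2-1)<V\le KD^n$.
\end{proof}

\section{Arbitrary noise}\label{sec:noise}

A general error space can be far from balanced. However, we are free to look for a code inside a subspace, and to change coordinates there by an invertible matrix that need not be unitary. These two operations suffice.

\begin{lemma}[Balancing]\label{lem:balance}
Let $\cE$ be an error space of dimension $m$ on $\C^N$ with $\one\in\cE$. There is an injective linear map $J\colon\C^{N_0}\to\C^N$ such that $J^\dag\cE J$ is a balanced error space whose dimension $m_0\le m$ satisfies $N_0/m_0\ge N/m$.
\end{lemma}

\begin{proof}
For a nonzero subspace $\cH\subseteq\C^N$, let $\mu(\cH)\ge1$ be the dimension of the compression of $\cE$ to $\cH$. Among the subspaces that maximize $\dim\cH/\mu(\cH)$, choose one of smallest dimension. Call it $\cH_0$, and put $N_0=\dim\cH_0$ and $m_0=\mu(\cH_0)$. Then $N_0/m_0\ge N/m$, and
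\begin{equation}\label{eq:stable}
 \mu(\cH)>\frac{m_0}{N_0}\dim\cH\qquad\text{for all }0\ne\cH\subsetneq\cH_0\,.
\end{equation}
Identify $\cH_0$ isometrically with $\C^{N_0}$, and let $B_1,\dots,B_{m_0}$ be a basis of the compressed error space. For $N_0\times N_0$ matrices $A$ with $|\det A|=1$, define the Gram determinant
\begin{equation}
 f(A)=\det\bigl[\tr(A^\dag B_aA\,A^\dag B_bA)\bigr]_{a,b}>0\,.
\end{equation}
We show that $f$ attains its minimum. Since $f(AU)=f(A)$ for unitary $U$, it suffices to consider $A=e^\Lambda$ with $\Lambda$ Hermitian and traceless.

Fix such a $\Lambda\ne0$, and work in an orthonormal eigenbasis with eigenvalues $\lambda_1\ge\dots\ge\lambda_{N_0}$. Let $M$ be the $m_0\times N_0^2$ matrix whose $a$-th row lists the entries $(B_a)_{ij}$. The Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
 f(e^{t\Lambda})=\sum_I|\det M_I|^2e^{2tw(I)}\,,\qquad w(I)=\sum_{(i,j)\in I}(\lambda_i+\lambda_j)\,,
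\end{equation}
where $I$ runs over the sets of $m_0$ columns. Let $\mu_k$ be the value of $\mu$ on the span of the first $k$ eigenvectors, with $\mu_0=0$. Hermitian matrices that are independent over $\R$ are independent over $\C$, so the columns with $i,j\le k$ have rank $\mu_k$. Extend a basis of these columns step by step as $k$ grows. This gives a set $I$ with $\det M_I\ne0$ and
\begin{equation}
 \frac{w(I)}2\ \ge\ \sum_{k=1}^{N_0}(\mu_k-\mu_{k-1})\lambda_k
 \ =\ \sum_{k=1}^{N_0-1}\Bigl(\mu_k-\frac{m_0k}{N_0}\Bigr)(\lambda_k-\lambda_{k+1})\ >\ 0\,.
\end{equation}
The equality is summation by parts together with $\sum_k\lambda_k=0$, and the last inequality follows from Eq.~\eqref{eq:stable}.

By Eq.~\eqref{eq:CB}, the function $t\mapsto f(e^{t\Lambda})$ is therefore convex and tends to infinity as $t\to+\infty$. Consequently the set $\{\Lambda:f(e^\Lambda)\le f(\one)\}$ is closed, is star-shaped about $0$, and contains no ray from $0$. Such a set is compact, so $f$ has a minimizer $A$.

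Let $J$ be the map $A$ followed by the inclusion of $\cH_0$ into $\C^N$. Let $E_1,\dots,E_{m_0}$ be an orthonormal basis of $J^\dag\cE J$, with respect to the normalized trace $\tau$ on $\C^{N_0}$. A change of the basis $B_a$ only multiplies $f$ by a constant. For every traceless Hermitian $\Lambda$, minimality thus gives
\begin{equation}
 0=\frac d{dt}\Big|_{t=0}\ln f(Ae^{t\Lambda})
 =\frac d{dt}\Big|_{t=0}\sum_a\tau\bigl(E_ae^{2t\Lambda}E_ae^{2t\Lambda}\bigr)
 =4\,\tau\Bigl(\Lambda\sum_aE_a^2\Bigr)\,.
\end{equation}
Hence $\sum_aE_a^2$ is a scalar, which must equal $m_0$.
\end{proof}

\begin{theorem}[Codes for arbitrary noise]\label{thm:general}
Let $\cE$ be any error space of dimension $m$ on $\C^N$ with $\one\in\cE$. If
\begin{equation}
 N\ge C\,m\,(K+\log^32m)\,,
\end{equation}
then there is a code of dimension $K$ for $\cE$.
\end{theorem}

\begin{proof}
Take $J$ from Lemma~\ref{lem:balance}. Then $N_0\ge m_0N/m\ge Cm_0(K+\log^32m_0)$, so Theorem~\ref{thm:balanced} applies to $J^\dag\cE J$ with $W=\one$. It provides vectors with
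\begin{equation}
 \me{J\psi_i}h{J\psi_j}=\tau(J^\dag hJ)\,\delta_{ij}\qquad\text{for all }h\in\cE\,.
\end{equation}
The case $h=\one$ shows that the vectors $J\psi_i$ are orthogonal, with the common squared norm $\tau(J^\dag J)>0$. After normalization they satisfy Eq.~\eqref{eq:KL}.
\end{proof}

For $K\ge2$, let $N(m,K)$ be the least dimension from which on every error space that contains $\one$ and has dimension at most $m$ admits a $K$-dimensional code. Together with Observation~\ref{obs:blocks}, we have shown that
\begin{equation}\label{eq:turan}
 m(K-1)<N(m,K)\le\bigl\lceil Cm(K+\log^32m)\bigr\rceil\,.
\end{equation}
The upper bounds of Refs.~\cite{KLV00,LP11,Weaver19} are of order $m^2K$.

Theorem~\ref{thm:general} also applies to the compression of $\cE_r$ to a subspace. Thus every subspace of $(\C^D)^{\ot n}$ of dimension at least $CV(K+\log^32V)$, with $K\ge2$, contains a $K$-dimensional code of distance at least $r+1$. The subspace could for example be a symmetry sector or an energy window of a Hamiltonian.

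Both the constant and the logarithm disappear when a channel is used many times. Let $K_\ell$ be the largest dimension of a subspace on which $\ell$ parallel uses can be reversed exactly. The \emph{zero-error quantum capacity} is $\sup_\ell\frac1\ell\log K_\ell$; see Ref.~\cite{DSW13}.

\begin{corollary}\label{cor:capacity}
A channel with input dimension $N$ and an error space of dimension $m$ has zero-error quantum capacity at least $\log(N/m)$. Whenever $m$ divides $N$, some such channel attains equality.
\end{corollary}

\begin{proof}
We may assume $m<N$ for the lower bound. The error space of $\ell$ uses has dimension $m^\ell$. As $\log^3(2m^\ell)$ grows polynomially in $\ell$, Theorem~\ref{thm:general} gives $K_\ell\ge\lfloor(N/m)^\ell/(2C)\rfloor$ for large $\ell$. For equality, take as Kraus operators $m$ mutually orthogonal projectors of rank $N/m$, and apply Observation~\ref{obs:blocks} to the tensor powers.
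\end{proof}

In particular, a channel with $\kappa$ Kraus operators has zero-error quantum capacity at least $\log N-2\log\kappa$.

\section{Conclusions}\label{sec:concl}

The greedy construction of a classical code gives up one word per error for each codeword that it selects. We have seen that exact quantum codes obey the same rule up to a constant, for any noise, once $N\ge Cm\log^32m$ with a suitable absolute constant. For local errors the codes can moreover be chosen pure. Highly entangled subspaces therefore exist at the Gilbert--Varshamov rate in every local dimension, and for $D=10,14,18,\dots$ and large $n$ they are more uniform than any stabilizer state.

This gives a construction without a classical code behind it, of the kind sought in Ref.~\cite{HG20}, but away from the Singleton bound. It does not decide the question posed there for QMDS codes. In our codes the vectors $E_a\psi_i$ are linearly independent, which forces $KV\le D^n$. A QMDS code of distance at least two has $KV>D^n$, so a different idea would be needed to reach it.

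The logarithmic term enters only through the sampling lemma, and it matters only for small codes. This leaves the following question.

\begin{researchproblem}
Is $N(m,K)=O(mK)$ for all $m$ and $K$? More precisely, does $N(m,K)/(mK)$ tend to one when $K/\log^32m$ tends to infinity?
\end{researchproblem}

\appendix

\section{Covering lemma}\label{app:cover}

We use three known results.
\begin{enumerate}
\item[(i)] \emph{Matrix Gaussian series}~\cite[Thm.~4.1.1]{Tropp15}. For Hermitian $N\times N$ matrices $E_a$ and independent standard real Gaussians $g_a$,
\[
 \Ex\Bigl\|\sum_ag_aE_a\Bigr\|\le\Bigl(2\,\Bigl\|\sum_aE_a^2\Bigr\|\ln2N\Bigr)^{1/2}.
\]
\item[(ii)] \emph{Dual Sudakov inequality}~\cite{PT86}. Let $p$ be a norm on $\R^m$ and $g$ a standard Gaussian vector. The Euclidean unit ball can be covered by at most $\exp\bigl(c_3(\Ex\,p(g))^2/u^2\bigr)$ sets of $p$-diameter at most $u$.
\item[(iii)] \emph{Operator H\"older continuity}~\cite[Thm.~4.1]{AP10}. If $|f(x)-f(y)|\le|x-y|^{1/2}$ for all real $x,y$, then $\|f(X)-f(Y)\|\le c_4\|X-Y\|^{1/2}$ for all Hermitian matrices $X,Y$ of any common size.
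\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Put $L^2=m\log2N$. Let $\mathcal B_1$ and $\mathcal B_2$ be the unit balls of $\cE$ in the norms $\|\cdot\|_1$ and $\|\cdot\|_2$. The basis $E_a$ identifies $\mathcal B_2$ with the Euclidean unit ball of $\R^m$. By (i), (ii), and Eq.~\eqref{eq:balanced},
\begin{equation}\label{eq:B2}
 \log\cN(\rho\mathcal B_2,u)\le c_5\,\rho^2L^2/u^2\qquad(\rho,u>0)\,.
\end{equation}

Now consider a subset of $\mathcal B_1$ of diameter at most $2u$. Any two of its elements satisfy
\[
 \|h-h'\|_2^2\le\|h-h'\|\,\|h-h'\|_1\le4u\,,
\]
so the subset lies in a translate of $2\sqrt u\,\mathcal B_2$. With Eq.~\eqref{eq:B2}, this gives
\[
 \log\cN(\mathcal B_1,u)\le\log\cN(\mathcal B_1,2u)+4c_5L^2/u\,.
\]
By Eq.~\eqref{eq:norms}, $\cN(\mathcal B_1,u)=1$ for $u\ge2m$. Summing the geometric series, we obtain
\begin{equation}\label{eq:B1}
 \log\cN(\mathcal B_1,u)\le8c_5L^2/u\,.
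\end{equation}

The second set in Eq.~\eqref{eq:F} is contained in $\mathcal B_2+i\mathcal B_2$, so its covering number at scale $u$ is at most $\cN(\mathcal B_2,u/2)^2$. By (iii), applied to $f(x)=\max\{x,0\}^{1/2}$, the covering number of the third set is at most $\cN(\mathcal B_1,u^2/c_4^2)$. Equations~\eqref{eq:B2} and~\eqref{eq:B1} therefore give
\begin{equation}\label{eq:large}
 \log\cN(\cF,u)\le c_6L^2/u^2\qquad(0<u\le2\sqrt m)\,.
\end{equation}
The additive constant from taking the union of three sets has been absorbed, since $L^2/u^2\ge1/4$ in this range. For $u\ge2\sqrt m$ one has $\cN(\cF,u)=1$.

At small scales we count by volume. Both $\mathcal B_1$ and $\mathcal B_2$ lie in the operator-norm ball of radius $m$ of an $m$-dimensional real space. Each is thus covered by at most $(1+4m/u)^m$ sets of diameter at most $u$. The same reductions as before give
\begin{equation}\label{eq:small}
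 \log\cN(\cF,u)\le c_7\,m\log(2m/u)\qquad(0<u\le1)\,.
\end{equation}
Using Eq.~\eqref{eq:small} on $(0,1]$ and Eq.~\eqref{eq:large} on $[1,2\sqrt m]$, we find
\[
 \gamma(\cF)\le c_8\sqrt{m\log2m}+\sqrt{c_6}\,L\ln(2\sqrt m)\le c_9\,L\log2m\,.
\]
Squaring gives the claim.
\end{proof}

\end{document}
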